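# Connectivity Determines What Can Be Learned under Pairwise Network Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise network differential privacy limits what each node of a communication graph learns about each other node. For averaging, it can be much cheaper than Local Differential Privacy (LDP). We bound the gain for all statistical tasks and all protocols, on every graph. The answer is governed by one number, the *pool size* $b$. When nobody is trusted and nobody colludes, $b$ is the size of the largest 2-connected subgraph, and $b=1$ on trees. Every network can act as a trusted curator for $b$ of its users. Conversely, on i.i.d. data from a class $\mathcal P$, every private protocol on $n$ nodes can be simulated by $O(b^2n^2\gamma^{b-1}\ln|\mathcal P|)$ users who each send one LDP bit. Here $\gamma$ measures the spread of $\mathcal P$, and equals 2 for binary classification with a known marginal. The exponents of $n$ and $\gamma$ are optimal. The result allows any amount of interaction and any pattern of pairwise trust, and it extends to coalitions of any fixed size. In particular, trees learn only what LDP learns, up to polynomial factors, and each additional node in the largest 2-connected subgraph can save an exponential number of users.

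## 1 Introduction

A trusted curator can privately learn any finite hypothesis class from logarithmically many samples. Under LDP, the same task may take exponentially more users [19]. Decentralization offers a model between the two, because a node sees only the messages on its own edges.

Cyffers, Even, Bellet and Massoulié [11] formalized this as Pairwise Network Differential Privacy (PNDP), in which each ordered pair of nodes has its own privacy budget. Their algorithm, *Muffliato*, adds local noise and then gossips. Measured by mean privacy loss, it improves on LDP by a factor of up to $n$, depending on the degrees and the spectral gap of the graph.

This leaves open how much privacy a network can provide. Averaging cannot settle the question, since for averaging the whole gap between LDP and the curator is a factor $n$. On which graphs can some protocol close the exponential gaps? How much does it help to trust nearby nodes, and what is lost when a few nodes collude?

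We answer these questions in terms of vertex connectivity. The spectral gap does not decide them. A path and a ring have gaps of the same order, yet learning parities in dimension $d$ takes $\Omega(2^{d/2})$ users on the path and $O(d)$ on the ring.

### 1.1 Contributions and outline of the paper

***(i)*** We define *pools*, which are sets of users that untrusted observers cannot separate (Section 2). By a standard secret-sharing protocol, a pool can be served as if by a trusted curator (Theorem 1).

***(ii)*** Our main technical result is a *localization theorem* (Theorem 2). Suppose that a protocol distinguishes two data distributions. Then some untrusted observer detects the switch of a single user, in an experiment where only about one pool's worth of users has been switched. We prove this for every graph, for single observers and for coalitions of fixed size.

***(iii)*** We deduce a simulation of all private network protocols by LDP protocols, with optimal exponents (Theorem 3).

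***(iv)*** We apply it to learning and optimization (Section 4). On every network, the largest dimension in which parities are learnable is $\Theta(b+\log n)$. Pool sizes $b$ and $b+1$ are exponentially separated for every $b\ge3$. Linear optimization over the simplex has a threshold at pools of logarithmic size. We also find the optimal mean privacy loss for learning parities on trees.

All proofs are in the appendices.

### 1.2 Related work

*Privacy amplification by decentralization.* Network DP was introduced in [9] and made pairwise in [11]. Other analyses cover random walks [10] and correlated noise [1, 24]. These works study particular algorithms for sums and gradient methods. Ghazi et al. [17] bound the error of summation when all the nodes that a user distrusts collude. To our knowledge, no earlier result limits arbitrary PNDP protocols on arbitrary tasks.

*Pan-privacy.* The closest lower bounds are those of Cheu and Ullman [8] for one-pass pan-private algorithms [14]. They obtain $\Omega(2^{d/2})$ for agnostic learning of parities and $\Omega(\sqrt D)$ for selection among $D$ items. Their model corresponds to a single token that moves once along a path. Their hybrid argument uses the fact that later users cannot influence earlier ones, which fails once messages travel both ways. We recover these rates on all trees under full interaction, and then treat all graphs.

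*Secure computation.* That enough connectivity permits general private computation is classical [2, 3, 4, 18]. Theorem 1 is Maurer's protocol [21] routed on a graph, and we claim no novelty for it. The impossibility results of [2, 4] concern exact computation that reveals nothing beyond the output. They do not exclude noisy, differentially private protocols.

*Statistical queries.* Sequential LDP is polynomially equivalent to statistical queries [19]. Queries on several samples at once were studied in [5, 16]. From Feldman and Ghazi [16] we take the change of measure behind the factor $\gamma^{b-1}$, and the use of hyperplanes over large fields. Passing from tests to general tasks by learning a reference distribution is an idea of Feldman [15]. We implement it with the usual bound for Bayesian mixtures [25].

## 2 Setting and Pools

### 2.1 Protocols

Let $G=(\mathcal V,\mathcal E)$ be a public connected graph on $n\ge2$ nodes. Node $v$ holds an input $x_v$ in a finite set $\mathcal X$, which may encode a whole local dataset. It also holds independent random coins.

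A protocol $\mathcal A$ runs for finitely many rounds. In each round, every node sends each neighbor a possibly empty message, computed from its input, its coins and the messages it has received. Messages may be real-valued. At the end, a designated node $o$ computes an output $Y$. We put no bound on rounds, communication or computation. We write $\mathcal A(P)$ for the law of $Y$ when the inputs are i.i.d. with law $P$.

The *view* $\mathcal O_V$ of a nonempty set $V$ consists of all messages sent or received by its nodes. We set $\mathcal O_\emptyset=Y$, so the empty coalition stands for an outsider who sees only the result.

### 2.2 Pairwise Network Differential Privacy

Each user $u$ has a set $T(u)\ni u$ of trusted nodes, and at most $k\ge1$ nodes collude. A set $V$ is *admissible for $u$* if $|V|\le k$ and $V\cap T(u)=\emptyset$.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-private* if
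$$\Pr_x(\mathcal O_V\in W)\le e^\varepsilon\Pr_{x'}(\mathcal O_V\in W)+\delta$$
for every user $u$, every $V$ admissible for $u$, all inputs $x,x'$ that differ only at $u$, and every event $W$.

We assume $\varepsilon>0$ and write $\lambda=e^\varepsilon-1$. The *plain model* has $k=1$ and $T(u)=\{u\}$.

In [11], $(\alpha,f)$-PNDP bounds by $f(u,v)$ the Rényi divergence of order $\alpha$ between the views of $v$ when $x_u$ changes. Take $T(u)=\{u\}\cup\{v:f(u,v)>\varepsilon\}$. The views of untrusted nodes then satisfy Definition 1 with parameters $(\varepsilon+\frac{\ln(1/\delta)}{\alpha-1},\delta)$ for every $\delta\in(0,1)$ [23]. We only need $\delta$ polynomially small in $n$, so for fixed $\alpha>1$ this conversion costs polynomial factors.

For $k=1$, the trusted sets are arbitrary. For coalitions we make one assumption, which holds when each user trusts a ball around herself.

**Assumption 1.** If $k\ge2$, every $T(u)$ induces a connected subgraph of $G$.

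### 2.3 Pools

Let $C(u,V)$ be the connected component of $u$ in $G-V$.

**Definition 2.** A set $X\subseteq\mathcal V$ is a *pool* if $C(u,V)\cap C(u',V')\neq\emptyset$ whenever $u,u'\in X$, $V$ is admissible for $u$, and $V'$ is admissible for $u'$. The *pool size* $b$ is the largest size of a pool.

A *block* is a maximal 2-connected subgraph with at least three vertices.

**Proposition 1.** In the plain model, $b$ is the size of the largest block, or 1 if $G$ is a tree.

Let $p$ be the largest number of users who trust the same node. Our bounds use
$$B=\begin{cases}b&\text{if }k=1,\\ b+c_k\,p&\text{if }k\ge2,\end{cases}\qquad c_k=k(J+1)^{J+2},\quad J=k4^k.$$
When trusted sets are connected, the users who trust a given node form a pool, so $p\le b$. Hence $B=O(b)$ for fixed $k$. If users trust only themselves, then $B\le b+c_k$.

## 3 What a Private Network Can Compute

### 3.1 A Pool Is a Trusted Curator

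**Theorem 1.** Let $X$ be a pool, and let $\mathcal M$ be an $(\varepsilon,\delta)$-DP algorithm on the inputs of $X$ that uses finitely many random bits. Some $(\varepsilon,\delta)$-private protocol delivers $\mathcal M(x_X)$ to all nodes. The same holds for Rényi DP.

The rest of this section proves a converse.

### 3.2 Localization

Fix distributions $P$ and $Q$ on $\mathcal X$. For $S\subseteq\mathcal V$, let $\mathbb P_S$ be the law of an execution whose inputs are independent, with law $P$ inside $S$ and law $Q$ outside. For a random variable $Z$, let $\mathrm{TV}_Z(S,S')$ be the total variation distance between its laws under $\mathbb P_S$ and $\mathbb P_{S'}$. For $u\notin S$, define
$$\Lambda(u,V,S)=\mathrm{TV}_{(\mathcal O_V,\,x_{-u})}\big(S,\,S\cup\{u\}\big).$$
This measures how well $V$, knowing all the other inputs, detects that $u$ has switched from $Q$ to $P$.

**Theorem 2 (Localization).** There are $N\le2Bn$ triples $(u_j,V_j,S_j)$, with $V_j$ admissible for $u_j$, $u_j\notin S_j$ and $|S_j|\le B-1$, such that for every protocol $\mathcal A$ and all $P,Q$,
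$$\mathrm{TV}\big(\mathcal A(P),\mathcal A(Q)\big)\le\sum_{j=1}^N\Lambda(u_j,V_j,S_j).$$
The triples depend only on $G$, the trusted sets, $k$ and $o$.

The theorem assumes no privacy. Its content is the bound on $|S_j|$. Switching users one at a time gives the same inequality with sets of size up to $n-1$. That version is of no use, because so many users may jointly identify $P$ and then steer the protocol towards the right question to ask $u_j$.

The proof passes likelihood ratios $L$ up a tree of separators. These ratios can be very large on rare events, so we track only their deficit $(1-L)_+$. The deficit determines total variation and is subadditive under products. It is also bounded by 1, so its expectation changes by at most a total variation distance when a few users are switched.

With coalitions, the separators that matter cross each other and no longer form a tree. We use a tree decomposition with unbreakable bags, and cover the users outside each bag's pool by regions of bounded overlap. We then switch these regions in an order that lets each of them influence only boundedly many others.

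### 3.3 Simulation by Local Protocols

Call a class $\mathcal P$ of distributions *$\gamma$-flat* if some $Q_0$ satisfies $\sum_xP(x)^2/Q_0(x)\le\gamma$ for all $P\in\mathcal P$. Every class is $|\mathcal X|$-flat. Binary classification with a known marginal, realizable or agnostic, is 2-flat: let $Q_0$ have uniformly random labels.

In a *sequential* LDP protocol, each user speaks once, through a randomizer that may depend on the earlier messages.

**Theorem 3 (Simulation).** Let $\mathcal A$ be $(\varepsilon,\delta)$-private, let $\mathcal P$ be $\gamma$-flat, and let $\eta,\varepsilon_0\in(0,1]$. Put
$$\Gamma=\Big(\frac{Bn\lambda}{\eta}\Big)^2\gamma^{B-1},\qquad H=\min\big\{\ln|\mathcal P|,\ \lceil6\Gamma\rceil\ln\gamma\big\},\qquad \tau=\tanh\frac{\varepsilon_0}2.$$
There is a sequential $\varepsilon_0$-LDP protocol $\mathcal L$ with $m=\lceil4\Gamma H/\tau^2\rceil$ users, each sending one bit, such that
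$$\mathrm{TV}\big(\mathcal L(P),\mathcal A(P)\big)\le\eta+4Bn\delta\qquad\text{for all }P\in\mathcal P.$$

The class may be infinite, and $m$ does not depend on the rounds or the communication of $\mathcal A$. Since the whole output law is reproduced, the theorem applies to testing, estimation, learning and sampling alike.

**Corollary 1 (Trees).** Let $G$ be a tree in the plain model, and let $\varepsilon\le1$. Every $(\varepsilon,\delta)$-private protocol can be simulated on any class $\mathcal P$, within $\eta+4n\delta$, by an $\varepsilon$-LDP protocol whose number of users is
$$O\Big(\min\Big\{\frac{n^2\ln|\mathcal P|}{\eta^2},\ \frac{n^4\ln|\mathcal X|}{\eta^4}\Big\}\Big).$$

This is Theorem 3 with $B=1$ and $\gamma=|\mathcal X|$. An LDP protocol can be run on any network, so trees and LDP learn the same classes up to polynomial factors, even when the marginal is unknown. For binary classification with a known marginal, the same holds on all networks with $b=O(\log n)$, for every fixed $k$.

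For tests against a fixed distribution, flatness is not needed.

**Theorem 4 (Tests).** For every $(\varepsilon,\delta)$-private $\mathcal A$ and every $Q$, there is a function $\Phi:\mathcal X^{B+1}\to[-1,1]$ with mean zero under $Q^{\otimes(B+1)}$ such that, for every $P$,
$$\mathbb E_{P^{\otimes(B+1)}}\Phi\ \ge\ \frac{\big(\mathrm{TV}(\mathcal A(P),\mathcal A(Q))-4Bn\delta\big)_+^2}{(2Bn\lambda)^2}.$$

Thus polynomially many isolated committees of $B+1$ users, each releasing one private bit, detect whatever the network detects.

## 4 Private Decentralized Learning and Optimization

In Theorem 5 and Corollaries 2 and 3, we assume $\varepsilon,\varepsilon_0\le1$ and $\delta\le1/(16Bn)$. Throughout the section, a protocol *succeeds* if it is correct with probability at least $3/4$ on every instance.

**Theorem 5.** Let $P_1,\dots,P_M$, with $M\ge4$, have densities $1+\varphi_s$ with respect to $Q$. Suppose that the $\varphi_s$ are orthogonal in $L^2(Q)$ with squared norm $\gamma-1>0$. An $(\varepsilon,\delta)$-private protocol that succeeds in identifying $s$ needs
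$$n\ \ge\ \frac1{4B\lambda}\sqrt{\frac{M}{(\gamma-1)\gamma^{B-1}}}.$$
A sequential $\varepsilon_0$-LDP protocol needs $\Omega\big(M/((\gamma-1)\varepsilon_0^2)\big)$ users.

The LDP bound is standard [13] and is included for comparison.

In the problem of *learning linear functions*, each user holds $(z,\langle z,s\rangle)$ with $z$ uniform in $\mathbb F_q^d$, and the goal is to find $s$. The case $q=2$ is learning parities.

**Corollary 2 (Linear functions).** Let $d\ge3$ and $\ell=d\lceil\log_2q\rceil$.

(a) Every successful protocol has $n\ge q^{(d-B)/2}/(4B\lambda)$.

(b) In the plain model, some network with $b=d$ and $n=O(d\ell\log\ell/\varepsilon^2)$ succeeds with $\delta=0$.

(c) For fixed $\varepsilon$ and $k$, on every sufficiently large network, the largest dimension in which parities can be learned is $\Theta(b+\log n)$.

In the plain model, blocks of size $d$ therefore allow $\mathrm{poly}(d,\log q)$ users, while blocks of size $d-1$ require $\Omega(\sqrt q/d)$. Table 1 gives examples for (c).

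*Table 1: Pool sizes for $k=1$ and constant $\varepsilon$. Users trust only themselves unless stated otherwise.*

| Graph | Tree | Path, trust radius $r<n/2$ | Largest block of size $s$ | Ring, torus, hypercube, complete |
|---|---|---|---|---|
| Pool size $b$ | $1$ | $2r+1$ | $s$ | $n$ |
| Learnable parity dimension | $\Theta(\log n)$ | $\Theta(r+\log n)$ | $\Theta(s+\log n)$ | $\Theta(n)$ |

A similar threshold appears in convex optimization. Let $\mathcal X=\{-1,1\}^D$ with $D\ge4$, and minimize $\phi(\theta)=-\mathbb E_{x\sim P}\langle\theta,x\rangle$ over the probability simplex.

**Corollary 3 (Optimization).** Let $a\in(0,1]$. Succeeding in reaching excess risk below $a/2$ requires
$$n\ \ge\ \frac{\sqrt D\,e^{-a^2B/2}}{4aB\lambda}.$$
A pool of size $O((a^{-2}+(a\varepsilon)^{-1})\log D)$ suffices. On a path, for $\delta>0$, it suffices to have
$$n=O\Big(\frac{\sqrt{D\log D\log(1/\delta)}}{a\varepsilon}+\frac{\log D}{a^2}\Big).$$

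**Remark 1 (The exponents in Theorem 3 are optimal).** For constant $a$ and $\varepsilon$, a path identifies the $D$ hard instances of Corollary 3 with $\tilde O(\sqrt D)$ users, while sequential LDP needs $\Omega(D)$. So the exponent of $n$ cannot be lowered. For fixed $d$, the network of Corollary 2(b) has $b=d$, $\gamma=q$ and $n=\mathrm{polylog}\,q$, while sequential LDP needs $\Omega(q^{d-1})$ users. So the exponent $b-1$ cannot be lowered either.

Finally, we consider the mean privacy loss $\bar\varepsilon=\max_v\frac1n\sum_{u\ne v}f(u,v)$ of [11], which lets the designer sacrifice some pairs.

**Corollary 4 (Mean privacy loss).** Fix $\alpha\ge2$. Let $d$ be large and $Cd\le n\le2^{d/16}$, where $C$ is a large constant. Among $(\alpha,f)$-PNDP protocols that succeed in learning parities in dimension $d$, the least possible $\bar\varepsilon$ is $\Theta(d^2/n)$ on every tree. On a ring it is $O(d^2/n^2)$.

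## 5 Conclusion

A private network can serve each pool as a trusted curator would. Its total advantage over LDP on a finite class is at most quadratic in $n$, times a factor that depends on the pool size and on the class. For known-marginal classification, a superpolynomial advantage therefore requires a pool of superlogarithmic size.

The results concern information-theoretic privacy and i.i.d. data, and the simulation need not be computationally efficient. The constant $c_k$ is doubly exponential in $k$. We do not know whether it can be made polynomial, which would extend the classification to large coalitions.

## A Preliminary Lemmas and Notations

Let $\omega_v$ denote the input and coins of $v$. For $A\subseteq\mathcal V$, let $M_A$ be the messages on the edges with exactly one endpoint in $A$. By induction on rounds, every message with an endpoint in $A$ is a function of $(\omega_A,M_A)$. We use this fact freely.

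**Lemma 1 (Cuts).** Suppose that the inputs are independent. For all $A,E\subseteq\mathcal V$, the variables $\omega_A$ and $\omega_{A^c}$ are independent given $(M_A,x_E)$.

*Proof.* Reveal the messages of $M_A$ in order of time, and then the inputs in $E$. Each revealed item is a function of the earlier items and of just one of $\omega_A,\omega_{A^c}$. Conditioning on such a function preserves conditional independence. ∎

A *term* is a quantity $\Lambda(u,V,S)$ with $V$ admissible for $u$ and $|S|\le B-1$. A variable $Z$ *screens* $u$ if it is a function of $(\mathcal O_V,x_{-u})$ for some $V$ admissible for $u$.

**Lemma 2 (Hybrids).** Let $S\subseteq S'$ with $|S'|\le B$. If $Z$ screens every user of $S'\setminus S$, then $\mathrm{TV}_Z(S,S')$ is at most a sum of $|S'\setminus S|$ terms.

*Proof.* Add the users one at a time, and apply the triangle inequality and data processing. ∎

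Both sides of Theorem 2 are continuous in $Q$, so in its proof we assume that $Q$ has full support. Write $\mathbb E_S$ for expectation under $\mathbb P_S$, and $\mathbb E=\mathbb E_\emptyset$. The density of $\mathbb P_S$ with respect to $\mathbb P_\emptyset$ is the bounded function
$$h_S=\prod_{u\in S}\frac{P(x_u)}{Q(x_u)}.$$

A *layout* is a rooted tree in which each user has a connected *territory* and a *home* node inside it. The home of $o$ is the root. For a tree node $t$, we define the following.

- $U_t$ is the set of users whose territory contains $t$.
- $E_t=U_t\cap U_{\mathrm{parent}(t)}$. At the root, $E_t$ may be any subset of $U_t$, and is empty unless stated otherwise.
- $A_t$ is the set of users whose home is in the subtree of $t$.
- $I_t$ is the set of users outside $E_t$ whose territory meets the subtree of $t$.
- $Z_t=(M_{A_t},x_{E_t})$, except that $Z_t=(Y,x_{E_t})$ at the root.

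Below, $c$ ranges over the children of $t$. Since territories are connected,
$$I_t\subseteq A_t\subseteq I_t\cup E_t,\qquad E_t\sqcup I_t=U_t\sqcup\bigsqcup_cI_c,\qquad\sum_t|U_t\setminus E_t|\le n.\tag{1}$$
Put $L_t=\mathbb E[h_{I_t}\mid Z_t]$ and $W_t=\{L_t<1\}$. The laws of $Z_t$ under $\mathbb P_{E_t}$ and $\mathbb P_{E_t\cup I_t}$ have densities $h_{E_t}$ and $h_{E_t}L_t$. Hence
$$\Delta_t:=\mathrm{TV}_{Z_t}(E_t,E_t\cup I_t)=\mathbb E_{E_t}(1-L_t)_+=\mathbb P_{E_t}(W_t)-\mathbb P_{E_t\cup I_t}(W_t).$$
At the root, $\Delta_t=\mathrm{TV}(\mathcal A(P),\mathcal A(Q))$. Since $(1-L_t)_+$ is a function of $Z_t$ with values in $[0,1]$, every set $S$ satisfies
$$\mathbb E_S(1-L_t)_+\le\Delta_t+\mathrm{TV}_{Z_t}(E_t,S).\tag{2}$$

**Lemma 3 (Gluing).** Let $\nu$ be a positive linear functional on bounded random variables, with $\nu(\varphi)\le\mathbb E_{U_t}\varphi$ for all $\varphi\ge0$. Then
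$$\Delta_t\le\mathbb P_{E_t}(W_t)-\nu(\mathbf 1_{W_t})+\sum_c\nu\big((1-L_c)_+\big).$$

*Proof.* By (1),
$$\mathbb P_{E_t\cup I_t}(W_t)=\mathbb E\Big[\mathbf 1_{W_t}h_{U_t}\prod_ch_{I_c}\Big].$$
Fix a child $c$ and let $\mathcal G=\sigma(\omega_{\mathcal V\setminus A_c},Z_c)$. Lemma 1 gives $\mathbb E[h_{I_c}\mid\mathcal G]=L_c$.

By (1), every input outside $I_c$ is $\mathcal G$-measurable. So is every message with an endpoint outside $A_c$, and so is $Y$, because $o\notin A_c$. Hence $\mathbf 1_{W_t}$ and $h_{U_t}$ are $\mathcal G$-measurable, as are $h_{I_{c'}}$ and $L_{c'}$ for $c'\ne c$. We may therefore replace each $h_{I_c}$ by $L_c$ in turn:
$$\mathbb P_{E_t\cup I_t}(W_t)=\mathbb E_{U_t}\Big[\mathbf 1_{W_t}\prod_cL_c\Big]\ge\nu\Big(\mathbf 1_{W_t}\prod_cL_c\Big).$$
The lemma follows from $\prod_cL_c\ge\prod_c\min(1,L_c)\ge1-\sum_c(1-L_c)_+$. ∎

## B Pools as Curators (Theorem 1)

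Let $\mathcal C$ be the family of sets $C(u,V)$ with $u\in X$ and $V$ admissible for $u$. These sets are connected and intersect pairwise.

A bit $a$ is *shared* if $a=\sum_{C\in\mathcal C}a^C$ in $\mathbb F_2$ and every node of $C$ knows $a^C$. A node $z$ *deals* a bit by drawing uniform shares with the correct sum and delivering each $a^C$ to all of $C$. If $z\in C$, this delivery uses only edges inside $C$. Otherwise it uses arbitrary fixed paths.

Write $\mathcal M$ as a circuit over $\mathbb F_2$ and evaluate it as follows.

- Each user of $X$ deals her input bits. Constants are dealt by any node.
- For each random bit, every node deals a uniform bit, and these are added.
- Sums are computed share by share.
- To multiply $a$ and $a'$, for each pair $(C,C')$ a fixed node of $C\cap C'$ deals $a^Ca'^{C'}$. The results are added.
- The shares of the output are flooded to all nodes.

Fix $u\in X$, an admissible $V$, and $C=C(u,V)$. Let $\Xi$ consist of the inputs and coins of the nodes outside $C$, together with all shares whose index is not $C$.

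A deal by a node of $C$ adds only fresh uniform bits to $\Xi$, whatever value is dealt. A node outside $C$ deals only its own inputs and coins, constants, and products of shares whose indices are not $C$. Such a deal is determined by the part of $\Xi$ that precedes it. By induction over the deals, the law of $\Xi$ does not depend on $x_u$. For the same reason, $\Xi$ is independent of the random bits of $\mathcal M$, each of which has a uniform summand chosen in $C$.

Before the last step, all messages seen outside $C$ are functions of $\Xi$. The output shares of index $C$ are determined by $\Xi$ and the output. So $\mathcal O_V$ is a post-processing of $\mathcal M(x_X)$ that does not depend on $x_u$. Inputs outside $X$ are never used. ∎

We will apply the theorem to pure DP algorithms with finitely many outputs. Mixing the output with a little of the uniform law, and rounding the probabilities to dyadic numbers, makes the number of random bits finite. This costs an arbitrarily small error and at most doubles $\varepsilon$.

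## C Localization without Collusion (Proposition 1 and Theorem 2, $k=1$)

Consider the tree whose nodes are the vertices and the blocks of $G$. Its edges are the bridges of $G$ and the pairs $\{v,K\}$ with $v$ a vertex of the block $K$. Deleting a vertex $w$ separates two other vertices in this tree exactly when it separates them in $G$.

Root the tree at $o$, and let the home of $u$ be $u$. Let the territory of $u$ be the component of $u$ in the tree after deleting all vertices outside $T(u)$.

**Lemma 4.** In this layout, $b=\max_t|U_t|$.

*Proof.* Let $v$ be a vertex, $u\in U_v$ and $w\notin T(u)$. The tree path from $u$ to $v$ avoids $w$, so $v\in C(u,\{w\})$. Thus $U_v$ is a pool.

Let $K$ be a block, $u\in U_K$ and $w\notin T(u)$. Then $u\in U_v$ for some $v\in K$. Since $K-w$ is connected, $C(u,\{w\})\supseteq K\setminus\{w\}$. Any two such sets meet because $|K|\ge3$. Thus $U_K$ is a pool.

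Conversely, suppose that $u$ and $u'$ have disjoint territories. On the tree path from $u$ to $u'$, let $w$ be the first node outside the territory of $u$, and let $w'$ be the last node outside that of $u'$. Both are vertices, with $w\notin T(u)$ and $w'\notin T(u')$. Either $w$ comes no later than $w'$, or it immediately follows $w'$. In both cases $C(u,\{w\})$ and $C(u',\{w'\})$ are disjoint. So the territories of a pool intersect pairwise, and by the Helly property of subtrees they share a node. ∎

In the plain model, $U_v=\{v\}$ and $U_K=K$. This proves Proposition 1.

*Proof of Theorem 2 for $k=1$.* Apply Lemma 3 with $\nu=\mathbb E_{U_t}$, and then (2):
$$\Delta_t\le\mathrm{TV}_{Z_t}(E_t,U_t)+\sum_c\Big(\Delta_c+\mathrm{TV}_{Z_c}(E_c,U_t)\Big).\tag{3}$$
We claim that $Z_c$ screens every user who lies in exactly one of $U_t$ and $U_c$. Such a user is not in $E_c$, so it suffices to find a node that she distrusts and that sees $M_{A_c}$.

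- If the tree edge $\{t,c\}$ is a bridge, then $M_{A_c}$ is the traffic on that bridge. The user distrusts the endpoint that lies outside her territory.
- If the tree edge is $\{v,K\}$, all edges of the cut are incident to $v$. We have $U_v\subseteq U_K$, and every user of $U_K\setminus U_v$ distrusts $v$.

At the root, $Y=\mathcal O_\emptyset$ screens everyone.

Now sum (3) over the tree, and apply Lemmas 2 and 4. By (1), the first distances contribute at most $n$ terms in total. The distance for a child $c$ contributes no term if $c$ is a block, and at most $b$ terms if $c$ is a vertex. Hence $N\le n+b(n-1)\le2bn$. ∎

## D Extension to Collusion (Theorem 2, $k\ge2$)

Let $\partial R$ be the set of vertices outside $R$ that have a neighbor in $R$. We use two published results.

**Fact 1** ([12, Theorem 1.7]). Every graph has a tree decomposition in which adjacent bags share at most $k$ vertices and every bag $\beta$ is $(k,k)$-unbreakable. In particular, if $|\partial R|\le k$, then $|(R\cup\partial R)\cap\beta|\le k$ or $|\beta\setminus R|\le k$.

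**Fact 2** (Important separators [7, 20]). Fix a vertex $z$ and a vertex set $X\not\ni z$. Among the connected sets $R\ni z$ with $|\partial R|\le k$ and $(R\cup\partial R)\cap X=\emptyset$, at most $4^k$ are maximal under inclusion.

Indeed, the boundaries of these maximal sets are distinct important $z$–$X$ separators of size at most $k$, and there are at most $4^k$ such separators.

### D.1 The layout

Take the decomposition $(\beta_t)$ of Fact 1. Merge any bag that is contained in an adjacent bag into it, so that at most $n$ bags remain. Root the tree at a bag containing $o$. Let $\sigma_t=\beta_t\cap\beta_{\mathrm{parent}(t)}$, and let $\sigma_t=\{o\}$ at the root.

The home of $u$ is the highest bag containing $u$. Her territory is the set of bags that meet $T(u)$, which is connected by Assumption 1.

For a non-root $t$, we have $\partial A_t\subseteq\sigma_t$ and $E_t=\{u:T(u)\cap\sigma_t\ne\emptyset\}$. So $Z_t$ screens every user outside $E_t$, through the coalition $\sigma_t$. At the root, the same holds through the empty coalition.

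### D.2 Regions of a bag

Fix $t$ and write $\beta=\beta_t$. If $|\beta|\le k(4^k+2)$, then $|U_t|\le p|\beta|\le B$. In this case (3) holds as before, and Lemma 2 applies to all its distances.

Assume from now on that $|\beta|>k(4^k+2)$. Call a nonempty connected set $R$ *small* if $|\partial R|\le k$ and $|(R\cup\partial R)\cap\beta|\le k$. A *region* is a small set that is maximal under inclusion.

**Lemma 5.**

(a) Every vertex lies in at most $4^k$ regions.

(b) Every region meets at most $J$ other regions.

(c) The users $u\in U_t$ for whom $T(u)$ is contained in no region form a pool.

*Proof.* (a) Suppose that $z$ lies in $4^k+1$ regions $R_i$. The set $X=\beta\setminus\bigcup_i(R_i\cup\partial R_i)$ has more than $k$ vertices. By Fact 1, every set in the family of Fact 2 is then small. The $R_i$ belong to that family, so they are all maximal in it. This contradicts Fact 2.

(b) A region $R'\ne R$ that meets $R$ is connected and is not contained in $R$. It therefore meets $\partial R$, and (a) applies.

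(c) For such a user and any admissible $V$, the set $C(u,V)$ contains $T(u)$, so it is not small. Its boundary lies in $V$. By Fact 1, it misses at most $k$ vertices of $\beta$. Any two such sets meet because $|\beta|>2k$. ∎

Assign every other user of $U_t$ to one region that contains her trusted set. Her trusted set meets $\beta$, so each region receives at most $kp$ users.

Let $F$ consist of the pool in (c) and the users assigned to regions that meet $\sigma_t$. Then
$$E_t\subseteq F,\qquad|F|\le b+kpJ.$$
Color the regions disjoint from $\sigma_t$ with $J+1$ colors, so that intersecting regions have different colors. List them color by color as $R_1,\dots,R_m$. Let $X_i\subseteq R_i$ be the set of users assigned to $R_i$. Thus $U_t=F\sqcup X_1\sqcup\dots\sqcup X_m$.

### D.3 Switching one region at a time

Define
$$\mathcal G_i=\sigma\big(\omega_{\mathcal V\setminus R_i},M_{R_i},x_{R_i\setminus X_i}\big),\qquad g_i=\mathbb E[h_{X_i}\mid\mathcal G_i],\qquad\Pi_i\varphi=\frac{\mathbb E[h_{X_i}\varphi\mid\mathcal G_i]}{\max(1,g_i)}.$$
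By Lemma 1, $g_i$ is a function of $(M_{R_i},x_{R_i\setminus X_i})$. The operator $\Pi_i$ is positive and linear, and $\Pi_i1=\min(1,g_i)$. If $S\cap X_i=\emptyset$, then $h_S$ is $\mathcal G_i$-measurable, so
$$\mathbb E_S[\Pi_i\varphi]\le\mathbb E_{S\cup X_i}[\varphi]\qquad\text{for }\varphi\ge0.\tag{4}$$

Say that $\varphi$ *lives on* $S$ if it is measurable with respect to $\mathcal F_S=\sigma(\omega_S,M_S,x_F)$. These $\sigma$-algebras increase with $S$.

**Lemma 6.** Let $\varphi\ge0$ be bounded and live on $S$. Then $\Pi_i\varphi$ lives on $S\cup R_i$. If $S\cap R_i=\emptyset$, then $\varphi$ is $\mathcal G_i$-measurable and $\Pi_i\varphi\le\varphi$.

*Proof.* If $S\cap R_i=\emptyset$, then $\mathcal F_S\subseteq\mathcal G_i$, because $F\cap X_i=\emptyset$. Hence $\Pi_i\varphi=\varphi\min(1,g_i)$.

In general, put $S'=S\cup R_i$ and
$$\mathcal H=\sigma\big(\omega_{S'\setminus R_i},M_{R_i},M_{S'},x_{R_i\setminus X_i},x_F\big).$$
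Then $\sigma(M_{S'},x_F)\subseteq\mathcal H\subseteq\mathcal F_{S'}$, and $\mathcal G_i$ is generated by $\mathcal H$ and $\omega_{\mathcal V\setminus S'}$. By Lemma 1, $\omega_{\mathcal V\setminus S'}$ is independent of $\mathcal F_{S'}$ given $(M_{S'},x_F)$, and hence also given $\mathcal H$. So $\mathbb E[\xi\mid\mathcal G_i]=\mathbb E[\xi\mid\mathcal H]$ for every bounded $\xi$ that lives on $S'$. Apply this to $h_{X_i}\varphi$ and to $h_{X_i}$. ∎

Let $\varphi\ge0$ live on $S$, and let $j\le m$. Go through $i=j,j-1,\dots,1$, and *mark* $R_i$ if it meets $S$ or a region that is already marked. By Lemma 6 and positivity, deleting the unmarked operators from $\Pi_1\cdots\Pi_j\varphi$ can only increase it. Repeated use of (4) then gives
$$\mathbb E_F[\Pi_1\cdots\Pi_j\varphi]\le\mathbb E_{F'}[\varphi],\qquad F'=F\cup\bigcup_{R_i\text{ marked}}X_i.\tag{5}$$

Along a chain of markings, the indices decrease and consecutive regions intersect. The colors therefore decrease strictly, and the chain has at most $J+1$ regions. So in the intersection graph of the regions, every marked region is within distance $J$ of a region that meets $S$. By Lemma 5(b), a ball of radius $J+1$ in this graph contains at most $(J+1)^{J+1}$ regions.

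### D.4 Proof of Theorem 2

Put $\nu(\varphi)=\mathbb E_F[\Pi_1\cdots\Pi_m\varphi]$. By (4), $\nu$ satisfies the hypothesis of Lemma 3. We bound the quantities in that lemma.

*The event $W_t$.* Its indicator lives on $\sigma_t$, which is disjoint from every $R_i$. It can therefore be pulled out of every $\Pi_i$. Since $\Pi_1\cdots\Pi_m1\le1$, we get $\nu(\mathbf 1_{W_t})\ge\mathbb P_F(W_t)-(1-\nu(1))$. Thus
$$\mathbb P_{E_t}(W_t)-\nu(\mathbf 1_{W_t})\le\mathrm{TV}_{Z_t}(E_t,F)+1-\nu(1).$$
By Lemma 2, the distance contributes $|F\setminus E_t|$ terms.

*The lost mass.* Telescoping gives
$$1-\nu(1)=\sum_{j=1}^m\mathbb E_F\big[\Pi_1\cdots\Pi_{j-1}(1-g_j)_+\big].$$
The function $(1-g_j)_+$ lives on $R_j$. By (5), for some set $F'_j$ disjoint from $X_j$, the $j$-th summand is at most
$$\mathbb E_{F'_j}(1-g_j)_+=\mathrm{TV}_{(M_{R_j},\,x_{\mathcal V\setminus X_j})}\big(F'_j,\,F'_j\cup X_j\big).$$
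The equality holds because the two laws have densities $h_{F'_j}$ and $h_{F'_j}g_j$. The marked regions are within distance $J+1$ of $R_j$, so
$$|F'_j\cup X_j|\le b+kpJ+kp(J+1)^{J+1}\le B.$$
The coalition $\partial R_j$ sees $M_{R_j}$ and is admissible for every user of $X_j$. By Lemma 2, this summand contributes $|X_j|$ terms.

*The children.* A user of $E_c$ either lies in $F$ or is assigned to a region that meets $\sigma_c$. So $(1-L_c)_+$ lives on the union of $\sigma_c$ and the regions that meet $\sigma_c$, of which there are at most $J$. Inequality (5) gives a set $F'_c\supseteq E_c$. Its marked regions are within distance $J+1$ of one of these $J$ regions, so
$$|F'_c|\le b+kpJ+kpJ(J+1)^{J+1}\le B.$$
By (5) and (2),
$$\nu\big((1-L_c)_+\big)\le\Delta_c+\mathrm{TV}_{Z_c}(E_c,F'_c),$$
and the last distance contributes at most $B$ terms.

For bags of either size, $\Delta_t$ is thus at most $\sum_c\Delta_c$, plus $|U_t\setminus E_t|$ terms, plus at most $B$ terms per child. Summing over the tree gives $N\le n+B(n-1)\le2Bn$. No choice in the construction depended on the protocol, on $P$ or on $Q$. ∎

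## E Simulation by Local Protocols (Theorems 3 and 4)

### E.1 Extracting a statistical query

For $\psi:\mathcal X\to[-1,1]$, write $\psi(P)=\sum_xP(x)\psi(x)$. Fix $x^*\in\mathcal X$. Given a distribution $Q$ and a tuple $\mathbf a\in\mathcal X^{B-1}$, the procedure $\mathrm{Query}(Q,\mathbf a)$ returns a random function $\psi$ without using any private data.

1. Draw $j$ uniformly from $\{1,\dots,N\}$.
2. Give the users of $S_j$ the first $|S_j|$ entries of $\mathbf a$. Draw the other inputs, except that of $u_j$, independently from $Q$.
3. With these inputs fixed, let $\kappa_x$ be the law of $\mathcal O_{V_j}$ when $u_j$ holds $x$. Let $\rho_x$ be the density of the absolutely continuous part of $\kappa_x$ with respect to $\kappa_{x^*}$.
4. Draw $w\sim\kappa_{x^*}$. Return the function $\psi_w(x)=(\rho_x(w)-1)/\lambda$, clipped to $[-1,1]$.

Let $e(\mathbf a)=\mathbb E\,(\psi(P)-\psi(Q))^2$, where $\psi\sim\mathrm{Query}(Q,\mathbf a)$.

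**Lemma 7.** If $\mathcal A$ is $(\varepsilon,\delta)$-private, then
$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le Bn\lambda\ \mathbb E_{\mathbf a\sim P^{\otimes(B-1)}}\sqrt{e(\mathbf a)}+4Bn\delta.\tag{6}$$
If also $\sum_xP(x)^2/Q_0(x)\le\gamma$, then
$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le Bn\lambda\,\Big(\gamma^{B-1}\,\mathbb E_{\mathbf a\sim Q_0^{\otimes(B-1)}}e(\mathbf a)\Big)^{1/2}+4Bn\delta.\tag{7}$$

*Proof.* Fix $j$ and the inputs other than that of $u_j$. Consider the signed measure
$$\kappa_x(dw)-(1+\lambda\psi_w(x))\,\kappa_{x^*}(dw).$$
Its positive part is $(\kappa_x-e^\varepsilon\kappa_{x^*})_+$, which has mass at most $\delta$. Since $1-\lambda\le e^{-\varepsilon}$, its negative part is at most $(e^{-\varepsilon}\kappa_{x^*}-\kappa_x)_+$, which also has mass at most $\delta$. Mixing over $x\sim P$ and over $x\sim Q$ gives
$$\mathrm{TV}(\kappa_P,\kappa_Q)\le\frac\lambda2\,\mathbb E_w\big|\psi_w(P)-\psi_w(Q)\big|+2\delta.$$
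The average of the left side over the other inputs, under $\mathbb P_{S_j}$, is $\Lambda(u_j,V_j,S_j)$. Sum over $j$, and apply Theorem 2 and Jensen's inequality to obtain (6).

The density of $P^{\otimes(B-1)}$ with respect to $Q_0^{\otimes(B-1)}$ has second moment at most $\gamma^{B-1}$. So (7) follows by Cauchy–Schwarz. ∎

*Proof of Theorem 4.* Set
$$\Phi(\mathbf a,y,y')=\tfrac14\,\mathbb E\big[(\psi(y)-\psi(Q))(\psi(y')-\psi(Q))\big],\qquad\psi\sim\mathrm{Query}(Q,\mathbf a).$$
Its mean under $P^{\otimes(B+1)}$ is $\frac14\mathbb E_{\mathbf a\sim P^{\otimes(B-1)}}e(\mathbf a)$, which vanishes when $P=Q$. Now apply (6) and Jensen's inequality. ∎

### E.2 Proof of Theorem 3

If $H=0$, the class has a single element and no users are needed. Otherwise, start from a prior $\mu_1$ on distributions, chosen below. For $i=1,\dots,m$, the protocol $\mathcal L$ does the following.

1. Let $Q_i$ be the mean of $\mu_i$. Draw $\mathbf a\sim Q_0^{\otimes(B-1)}$ and $\psi_i\sim\mathrm{Query}(Q_i,\mathbf a)$.
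2. User $i$ sends a bit $z_i\in\{-1,1\}$ with mean $\tau\psi_i(x_i)$.
3. Set $\mu_{i+1}(P')\propto\mu_i(P')\,\ell_i(P')$, where $\ell_i(P')=(1+\tau z_i\psi_i(P'))/2$.

Finally, $\mathcal L$ draws $i$ uniformly and outputs a sample from $\mathcal A(Q_i)$. It is $\varepsilon_0$-LDP because $(1+\tau)/(1-\tau)=e^{\varepsilon_0}$.

Let the data have law $P\in\mathcal P$, and put
$$\bar e=\frac1m\sum_i\mathbb E\,(\psi_i(P)-\psi_i(Q_i))^2.$$
By convexity of total variation, (7) and Jensen's inequality, it suffices to show that $\bar e\le1/\Gamma$.

Each $\ell_i$ is affine, so $\ell_i(Q_i)$ is the normalizing constant in step 3. Hence
$$\prod_i\ell_i(Q_i)=\mathbb E_{P'\sim\mu_1}\prod_i\ell_i(P').\tag{8}$$
Given the past and $\psi_i$, the bit $z_i$ has mean $\tau\psi_i(P)$. Pinsker's inequality gives
$$\frac{m\tau^2}2\,\bar e\le\mathbb E\sum_i\ln\frac{\ell_i(P)}{\ell_i(Q_i)}.\tag{9}$$

*Case $H=\ln|\mathcal P|$.* Take $\mu_1$ uniform on $\mathcal P$. By (8), the right side of (9) is at most $H$. So $\bar e\le2H/(m\tau^2)\le1/\Gamma$.

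*Case $H=r\ln\gamma$, with $r=\lceil6\Gamma\rceil$.* Let $\mu_1$ be the law of the empirical distribution $\hat P_y$ of $y\sim Q_0^{\otimes r}$. Change the law of $y$ to $P^{\otimes r}$ in (8) and apply Jensen's inequality. Since $\mathrm{KL}(P\|Q_0)\le\ln\gamma$, this gives
$$\sum_i\ln\ell_i(Q_i)\ge\mathbb E_{y\sim P^{\otimes r}}\sum_i\ln\ell_i(\hat P_y)-r\ln\gamma.$$
The KL divergence between random signs with means $s$ and $s'$ is at most $(s-s')^2/(1-s'^2)$. Also, $\mathbb E_y(\psi(P)-\psi(\hat P_y))^2\le1/r$ for every $\psi$. The right side of (9) is therefore at most $H+m\tau^2/(r(1-\tau^2))$. As $\tau<1/2$,
$$\bar e\le\frac{2H}{m\tau^2}+\frac3r\le\frac1\Gamma.\qquad∎$$

## F Learning and Optimization (Section 4)

*Proof of Theorem 5.* For any $\psi$ with values in $[-1,1]$, Bessel's inequality gives
$$\sum_s(\psi(P_s)-\psi(Q))^2\le\gamma-1.$$
Apply (7) with $Q_0=Q$. The law of the query does not depend on $s$, so
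$$\frac1M\sum_s\mathrm{TV}(\mathcal A(P_s),\mathcal A(Q))\le Bn\lambda\sqrt{\frac{\gamma^{B-1}(\gamma-1)}M}+4Bn\delta.\tag{10}$$
Under $Q$, the probability of outputting $s$ is on average at most $1/M\le1/4$. Success therefore makes the left side at least $1/2$. Since $4Bn\delta\le1/4$, the first bound follows.

For an $\varepsilon_0$-LDP randomizer $\kappa$,
$$\mathrm{KL}(\kappa_Q\|\kappa_{P_s})\le\chi^2(\kappa_Q\|\kappa_{P_s})\le e^{\varepsilon_0}\int\Big(\frac{d\kappa_{P_s}}{d\kappa_Q}-1\Big)^2d\kappa_Q.$$
We have $|d\kappa_x/d\kappa_Q-1|\le e^{\varepsilon_0}-1$. By Bessel's inequality, the average of this divergence over $s$ is $O(\varepsilon_0^2(\gamma-1)/M)$. The chain rule under $Q$ and Pinsker's inequality give the second bound. ∎

*Proof of Corollary 2.* (a) Let $Q$ be uniform on $\mathbb F_q^{d+1}$. Then $\varphi_s(z,y)=q\,\mathbf 1\{y=\langle z,s\rangle\}-1$. These indicators are pairwise independent under $Q$. So Theorem 5 applies with $M=q^d$ and $\gamma=q$.

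(b) Join disjoint $d$-cycles in a chain by bridges. Each cycle is a pool, and $b=d$. The $d$ vectors of a cycle are linearly independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

Using Theorem 1, each cycle runs the following algorithm. If its vectors are independent, it takes one prescribed bit of $s$. Otherwise it takes a uniform bit. It releases this bit by randomized response. The released bit is correct with probability $1/2+\Omega(\varepsilon)$. Majority votes over $O(\varepsilon^{-2}\log\ell)$ cycles per bit recover all $\ell$ bits. Each input is used in only one of these independent runs, so the protocol is private.

(c) By (a), $d\le B+2\log_2(4Bn\lambda)=O(b+\log n)$. Conversely, a curator learns parities from $O(d/\varepsilon)$ samples [19], so Theorem 1 reaches $d=\Omega(b)$. An LDP protocol can estimate the accuracy of each parity with its own group of $O(d/\varepsilon^2)$ users, which reaches $d=\Omega(\log n)$. ∎

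*Proof of Corollary 3.* Let $Q$ be uniform on $\{-1,1\}^D$, and let $\varphi_s(x)$ be $a$ times the $s$-th coordinate of $x$. Under $P_s$, the excess risk of $\theta$ is $a(1-\theta_s)$. Excess risk below $a/2$ therefore identifies $s$. Theorem 5 with $M=D$ and $\gamma=1+a^2$ gives the lower bound.

For the pool, apply Theorem 1 to the exponential mechanism [22] over the $D$ coordinates. On $b$ samples, its excess risk is $O(\sqrt{\log D/b}+\log D/(\varepsilon b))$ with probability at least $9/10$.

For the path, we use the two-ended noise of the pan-private counter [14]. Pass a running sum from one end to the other, and let each endpoint add independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma=O(\sqrt{D\log(1/\delta)}/\varepsilon)$. The view of a node is determined by its own data and coins, a noisy sum over the nodes on its left, and a noisy sum over the nodes on its right. Privacy follows from the Gaussian mechanism. The largest coordinate of the result has excess risk $O(\sqrt{\log D/n}+\sigma\sqrt{\log D}/n)$ with probability at least $9/10$. ∎

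*Proof of Corollary 4.* Suppose that a protocol on a tree has $\bar\varepsilon\le d^2/(100n)$. Let $T(u)=\{u\}\cup\{v:f(u,v)>d/20\}$. At most $1+d/5$ users trust any given node, so Lemma 4 gives $b\le1+d/5$. With $\delta=1/(16n^2)$, the views of untrusted nodes satisfy Definition 1 with $\lambda\le16n^2e^{d/20}$.

Here we have not assumed that $Y$ is private. We therefore run the argument of Appendix C with $E_o=U_o$ at the root. The first distance in (3) then vanishes at the root, and no term involves the empty coalition. The proofs of Lemma 7 and of (10) apply unchanged, and now bound the average over $s$ of $\mathrm{TV}_Y(U_o,\mathcal V)$.

Since $h_{U_o}\le2^b$, the average probability of outputting $s$ under $\mathbb P_{U_o}$ is at most $2^{b-d}$. The average success probability is thus at most
$$2^{b-d}+16n^4e^{d/20}\,2^{(b-d)/2}+\tfrac14.$$
For $n\le2^{d/16}$, this is $1/4+o(1)$ as $d\to\infty$. So the protocol does not succeed.

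For the matching upper bound, let $d+O(1)$ users flood their examples. Each first replaces her example by a uniform one with probability $1/(100d)$. This is $O(d)$-LDP, and Gaussian elimination finds $s$ with probability at least $3/4$. The other users lose no privacy, so $\bar\varepsilon=O(d^2/n)$.

On a ring, all users form a pool. The curator's learner is $O(d/n)$-DP with $n$ samples, so its Rényi loss is $O(\alpha d^2/n^2)$ [6]. Theorem 1 gives this loss for every pair of nodes. ∎
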